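# Paging with Multiple Caches: The Over-Provisioning Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiple Cache Paging (MCP) problem of Vaze and Moharir models the front-end servers of a content delivery network. In each time-slot, $m$ requests arrive and must be served by distinct caches. For a single cache, doubling the memory makes LRU 2-competitive. We ask how much over-provisioning a bank of caches needs. The offline optimum has $m$ caches of size $k$, and the online algorithm has $s$ times as many caches and $\alpha$ times the total memory.

Suppose that $k$ is large and at most polynomial in $m$, and that $1+\Omega(1)\le s\le k$. We show that there is a threshold at $\alpha=\Theta(\log k/\log s)$. Above it, the optimal competitive ratio is $\Theta(\log k/\log s)$, with or without randomization. Below it, by a constant factor depending on $\delta>0$, every randomized algorithm has ratio at least $(mk)^{1-\delta}$ and every deterministic algorithm has ratio at least $\exp(m^{1-\delta})$. These are nearly the ratios achievable with no extra resources. The proof hides the offline placement in a Reed–Muller codeword.

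When the numbers of caches are fixed and $k\to\infty$, the threshold for a bounded ratio is exactly $\alpha=m$.

## I. Introduction

A content delivery network keeps its catalog on a back-end server and answers users from small caches at the edge. Each cache is limited both in what it can store and in how many users it can serve at once. The operator must therefore decide which contents to keep, and also where to keep them so that simultaneous requests do not compete for one cache.

Vaze and Moharir [1] captured both decisions in the Multiple Cache Paging (MCP) problem. A batch of $m$ requests arrives in each time-slot and is matched to $m$ caches of size $k$. Every fetch from the back-end server is a fault. They asked whether the worst-case guarantees of classical paging survive the matching constraint, found that natural policies fail, and turned to stochastic arrivals.

For one cache, the most useful worst-case guarantee concerns over-provisioning. With twice the memory, the Least Recently Used (LRU) policy makes at most twice the optimal number of faults, up to an additive constant [2]. We look for the corresponding statement for MCP. The operator can now buy two things, more memory and more caches. We give the online algorithm $sm$ caches with total memory $\alpha mk$, and compare it with the offline optimum for the original bank.

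### A. Contributions

Items 1, 2 and 4 assume that $k$ is large and at most polynomial in $m$. In them, $\delta>0$ is any fixed constant, and $c>0$ depends only on the fixed constants.

1. **The threshold with spare caches:** Let $1+\Omega(1)\le s\le k$ and $\lambda=\log k/\log s$. If $\alpha\ge12\lambda$, a variant of LRU is $8\lambda$-competitive (Theorem 3). No amount of memory or randomization improves this by more than a constant factor. If $\alpha\le c\lambda$, the randomized ratio is at least $(mk)^{1-\delta}$ and the deterministic ratio is at least $\exp(m^{1-\delta})$ (Theorem 4). The randomized lower bound is our main result.

2. **No spare caches:** If $s=1$, the last two bounds hold even when every cache is $k^c$ times larger. The ratio is at least $k^c$ however large the caches are (Theorem 5).

3. **A fixed number of caches:** If $m$ and $s$ are fixed and $k\to\infty$, the ratio is bounded for $\alpha>m$ and unbounded for $\alpha<m$, with or without randomization (Theorem 6).

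4. **Short horizons and stochastic arrivals:** A constant fraction of spare caches and a constant factor of extra memory give a constant randomized ratio on all sequences whose optimal fault rate is at least $\exp(-m^{1-\delta})$ (Theorem 7). This covers i.i.d. Zipf arrivals over a large catalog, without knowledge of the popularities. It also shows that the hard sequences behind item 1 have to be very long.

### B. Related Work

*1) Paging Problem:* Sleator and Tarjan [2] introduced the comparison between caches of unequal sizes. Qin and Etesami [6] studied batches in which all files must be served by the same cache, and simulated one virtual cache on several real ones. Our policies also use a virtual cache. Chrobak et al. [3] studied paging in which each request restricts the slots that may serve it.

The closest randomized lower bounds are those of Bienkowski, Jeż and Schmidt [5] and Hwang [4] for generalized $k$-server on uniform metrics. They hide the offline configuration among many well-separated candidates and reveal it gradually. We follow this plan. However, those results give both sides equal resources. An over-provisioned algorithm can hold several candidates at once, or a placement unrelated to any of them, so separation of the candidates is no longer enough. We know of no earlier bounds for MCP with unequal resources.

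*2) Content Replication Policies:* Replication along an expander, so that every batch can be served, goes back to Upfal and Wigderson [7] and to batch codes [8], [9]. That literature is also the source of the counting argument that a placement with few copies fails on some batch. Lemmas 1 and 3 are versions of these two arguments. They do not by themselves give a competitive lower bound, since the offline optimum has fewer copies still and may fail on the same batches.

A constant number of random copies suffices to balance any one fixed batch or workload [10], [11], and Theorem 7 builds on this idea. Decoding a polynomial along lines is the standard example of a locally decodable code [12], and is used in [8] to encode stored data. Here the data are uncoded, and the code is used by the adversary.

### C. Modeling Details

As in [1], requests are neither queued nor dropped, and a batch may request a content several times. The catalog and the horizon are unrestricted. The adversary is oblivious: it knows the algorithm but not its random choices. We place no limit on computation, and we obtain the layouts used by our policies by the probabilistic method.

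## II. System Model

An $(M,K)$-*bank* consists of $M\ge m$ caches, each holding at most $K$ contents and initially empty. A *placement* specifies what each cache holds. It *serves* a batch if the $m$ requests can be matched to distinct caches holding the requested contents. After seeing a batch, an algorithm must move to a placement that serves it. Fetching one content into one cache is a *fault*, and ejections are free.

Let $\mathsf F_{\rm OPT}(R)$ be the least number of faults with which an $(m,k)$-bank can serve the sequence $R$ offline. The online algorithm has an $(M,K)$-bank, and we write
$$s=\frac Mm,\qquad \alpha=\frac{MK}{mk}.$$
It is $\rho$-*competitive* if $\mathbb E[\mathsf F_{\rm ALG}(R)]-\rho\,\mathsf F_{\rm OPT}(R)$ is bounded above independently of $R$. Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the infimum of such $\rho$ over deterministic and randomized algorithms, respectively.

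**Remark 1.** In [1], a cache fetches a content only when a request for it is matched to that cache. Call such algorithms *lazy*. Any algorithm can be made lazy at no cost. Simulate it and use its matchings, and when a full real cache has to fetch, eject a content that the simulated cache does not hold. The number of contents in the simulated cache but not in the real one rises by at most one per simulated fault, and falls by one per real fault. Hence all our results hold under either convention.

## III. Preliminaries

We use the following result for a single cache.

**Theorem 1** (Sleator and Tarjan [2]). *Let $h\ge h'$. On any sequence that a cache of size $h'$ can serve offline with $F$ faults, LRU with a cache of size $h$ makes at most $\frac{h}{h-h'+1}F+h'$ faults.*

To put our lower bounds in perspective, we record what is achievable without extra resources. The next theorem is a direct adaptation of the exhaustive search in [3] and the weighting method in [4].

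**Theorem 2.** *If $K\ge k$, then $\rho_{\rm det}\le(mk)^{m+1}$ and $\rho_{\rm rand}\le2mk\ln(3m^2k)$.*

Theorem 2 of [1] states that every online algorithm for MCP has an unbounded ratio. The argument given there treats algorithms that always use a maximum matching and eject the oldest content. The bounds above show that the statement does not hold for all algorithms.

## IV. Competitive Ratio with Over-Provisioning

### A. Upper Bound

The Spread LRU policy runs LRU on a virtual cache with $h\ge m$ frames. A *layout* assigns to each frame $p$ a set $\Gamma(p)$ of caches, each of which reserves one location for $p$. We require that any $m$ frames can be matched to distinct caches through $\Gamma$.

> **SPREAD LRU.** On the arrival of a batch:
> 1. Label the $i$-th request for content $x$ in the batch with the *token* $(x,i)$.
> 2. Pass the $m$ tokens, one at a time, to LRU on the virtual cache.
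> 3. Whenever LRU loads $(x,i)$ into frame $p$, fetch $x$ into the locations reserved for $p$.
> 4. Match the $m$ frames holding the tokens to distinct caches through $\Gamma$.

**Theorem 3.** *Let $k\ge45$, $1<s\le k$ and $\lambda=\log k/\log s$. If $\alpha\ge12\lambda$, then Spread LRU with a suitable layout is $8\lambda$-competitive.*

### B. Lower Bound

**Assumption 1** (Many caches). Constants $A\ge1$, $\delta\in(0,1)$ and $s_0>1$ are fixed, and $k_0\le k\le m^A$, where $k_0$ is sufficiently large in terms of $A,\delta,s_0$.

The constants $c$ and $C$ below depend only on $A,\delta,s_0$.

**Theorem 4.** *Under Assumption 1, there is $c>0$ such that the following hold for $s_0\le s\le k$ and $\lambda=\log k/\log s$.*

*(i) For every $K$, $\rho_{\rm rand}\ge c\lambda$.*

*(ii) If $\alpha\le c\lambda$, then $\rho_{\rm rand}\ge(mk)^{1-\delta}$ and $\rho_{\rm det}\ge\exp(m^{1-\delta})$.*

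*Discussion:* Fix $s>1$, and let $k\to\infty$ with $k\le m^A$. Theorems 2–4 give the following picture.

| Online cache size | $\rho_{\rm rand}$ | $\rho_{\rm det}$ |
|---|---|---|
| $k\le K=o(k\log k)$ | $(mk)^{1\pm o(1)}$ | $\exp(m^{1\pm o(1)})$ |
| $K\ge12k\log k/\log s$ | $\Theta(\log k)$ | $\Theta(\log k)$ |

Thus a hundred times as many caches, each a hundred times as large, leave the exponents of both ratios unchanged. At a logarithmic factor of memory, both ratios fall to $\Theta(\log k)$ and randomization gains at most a constant factor.

### C. No Spare Caches

**Theorem 5.** *Under Assumption 1, there is $c>0$ such that the following hold for $M=m$.*

*(i) For every $K$, $\rho_{\rm rand}\ge k^c$.*

*(ii) If $K\le k^{1+c}$, then $\rho_{\rm rand}\ge(mk)^{1-\delta}$ and $\rho_{\rm det}\ge\exp(m^{1-\delta})$.*

Extra memory therefore cannot replace the spare caches in Theorem 3.

### D. A Fixed Number of Caches

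When $k$ is very large compared with $m$, storing $m$ copies of each frame is cheaper than using an expander. In this limit the threshold can be located exactly, and spare caches do not lower it.

**Theorem 6.** *Fix $M\ge m\ge2$, and let $k\to\infty$ with $\alpha\to\alpha_0<\infty$.*

*(i) If $\alpha_0>m$, then $\limsup\rho_{\rm det}\le m\alpha_0/(\alpha_0-m)$.*

*(ii) If $\alpha_0<m$, then $\rho_{\rm rand}\to\infty$.*

## V. Short Horizons and I.I.D. Stochastic Arrivals

On the sequences that prove Theorem 4, the optimum faults extremely rarely. The next theorem shows that this is unavoidable.

**Theorem 7.** *Under Assumption 1, there is $C$ such that if $s\ge s_0$ and $K\ge Ck$, a randomized online policy satisfies*
$$\mathbb E[\mathsf F_{\rm ALG}(R)]\le C\big(\mathsf F_{\rm OPT}(R)+mk\big)+T\exp(-m^{1-\delta})$$
*for every $T$ and every sequence $R$ of $T$ batches.*

**Corollary 1.** *In the setting of Theorem 7, let the requests be i.i.d. from an unknown distribution. Suppose that the contents outside the $2mk$ most popular have total probability $\mu\ge\exp(-m^{1-\delta})$. Then*
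$$\limsup_{T\to\infty}\frac{\mathbb E[\mathsf F_{\rm ALG}]}{\mathbb E[\mathsf F_{\rm OPT}]}\le C+1.$$

A Zipf distribution with fixed parameter $\beta>0$ on at least $4mk$ contents has $\mu\ge(4mk)^{-\beta}/2$, so it satisfies the condition for large $m$. For comparison, the bound stated in [1] for unknown Zipf popularity with $\beta>1$ is $O(m^{\beta-1}(\log k)^{2-2/\beta})$. That bound uses neither extra resources nor coordination between caches.

## VI. Proofs

We use Hall's theorem, the bound $\binom Nv\le(eN/v)^v$, and the following Chernoff bound: a binomial variable $X$ satisfies $\mathbb P(X\ge x)\le2^{-x}$ whenever $x\ge6\,\mathbb E[X]$. For a set-valued map $\Gamma$, we write $\Gamma(S)=\bigcup_{p\in S}\Gamma(p)$.

### A. Proof of Theorem 2

Both algorithms use only an $(m,k)$-bank.

For the deterministic bound, cut the sequence greedily into maximal phases, each of which can be served by a single placement. On a batch that the current placement does not serve, move to one that serves the whole phase so far. A phase involves at most $mk$ contents, and hence at most $(mk)^m$ distinct batches. Each causes at most one move, of cost at most $mk$. OPT faults at least once per phase.

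For the randomized bound, view a placement as an assignment of contents or blanks to $mk$ locations. Give the empty placement weight 1, and put $\theta=1/(3m^2k)$. When a batch arrives, placements that serve it keep their weight. Every other placement loses its weight $w$, and passes $\theta^iw$ to each serving placement obtained from it by changing $i$ locations to contents of the batch. It passes on at most $((1+m\theta)^{mk}-1)w\le w/2$ in total. So if a fraction $p_j$ of the weight fails on batch $j$, the total weight is multiplied by at most $1-p_j/2$.

The normalized weight of a serving placement does not decrease. The algorithm can therefore keep its placement distributed according to the normalized weights while moving only when it fails. Its expected cost is at most $mk\sum_jp_j\le2mk\ln(1/W)$, where $W$ is the final total weight.

Assume that OPT ejects only by overwriting. Consider the trajectory that, whenever it fails, copies the $m$ locations from which OPT serves the batch. Each changed location removes a disagreement with OPT, and each fault of OPT creates at most one. The trajectory thus makes at most $\mathsf F_{\rm OPT}$ changes, so $W\ge\theta^{\mathsf F_{\rm OPT}}$. ∎

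### B. Proof of Theorem 3

**Lemma 1.** *Let $g,d,N,v_0$ be positive integers with $v_0<N$ and $(N/v_0)^{d-2}\ge15g$. Then each of $gN$ items $p$ can be assigned a set $\Gamma(p)$ of at most $d$ out of $N$ caches, so that each cache receives at most $gd$ items and $|\Gamma(S)|\ge|S|$ whenever $|S|\le v_0$.*

**Proof:** Split the items into $g$ groups of size $N$. Map each group to the caches by $d$ independent uniformly random bijections. The load bound is immediate. A given set of $v$ items is mapped entirely into a given set of $v$ caches with probability at most $(v/N)^{dv}$. So the expansion condition fails with probability at most
$$\sum_{v=1}^{v_0}\binom{gN}v\binom Nv\Big(\frac vN\Big)^{dv}\le\sum_{v=1}^{v_0}\Big(e^2g\Big(\frac vN\Big)^{d-2}\Big)^v\le\sum_{v\ge1}\Big(\frac{e^2}{15}\Big)^v<1.\qquad∎$$

**Proof of Theorem 3:** The $m$ tokens of a batch are distinct, and LRU holds all of them after Step 2. So Spread LRU is well defined.

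Consider a single cache of size $mk$ that holds the token $(x,i)$ exactly when OPT holds at least $i$ copies of $x$. It serves the token sequence with at most $\mathsf F_{\rm OPT}$ faults. If every frame is assigned at most $d$ caches, Theorem 1 shows that Spread LRU makes at most
$$d\Big(\frac h{h-mk+1}\,\mathsf F_{\rm OPT}+mk\Big)\tag{1}$$
faults, for any $h\ge mk$.

Take $g=\lceil2k/s\rceil$ and $h=gM$, so that $2mk\le h\le3mk$. Put $d=2+\lceil\log_s(15g)\rceil$. Since $g\le3k/s$, we have $d\le2+\log_s(45k)\le4\lambda$. Lemma 1 with $N=M$ and $v_0=m$, together with Hall's theorem, gives a valid layout. It fits because $MK\ge3d\,mk\ge gdM$. By (1), the ratio is at most $2d\le8\lambda$. ∎

### C. Proof of Theorems 4 and 5

The contents will be the points of $\mathbb F_q^D$. The offline placement of a content $x$ will be determined by $f(x)$, where $f$ is a hidden polynomial of low degree. Each stage of the input reveals a single value $f(z)$. The key fact (Lemma 5) is that this one value usually certifies that the offline placement serves a given batch, for a very large family of batches. The family is rich enough that an online placement with few copies per content fails on many disjoint members of it. There are nearly $mk$ stages, and the online algorithm must rebuild much of its placement in each.

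We begin with a bound for random hashing.

**Lemma 2.** *Let $0<\varepsilon\le1/10$ and $a=\lceil42\ln(1/\varepsilon)\rceil$, and let $t$ be a positive integer with $4\ln N\le t\le\varepsilon N/4$. Each item $x$ of a set of size at most $(1-\varepsilon)N$ makes $a$ independent uniform picks among $N$ caches, which form the set $H(x)$. Then, with probability at least $1-2^{-t}$, every subset $S$ with $|S|\ge t$ has $|H(S)|>|S|+2t$.*

**Proof:** Fix $v$ with $t\le v\le(1-\varepsilon)N$, and put $w=v+2t$. Then $w\le3v$ and $w\le(1-\varepsilon/2)N$. A violating set of size $v$ exists with probability at most
$$P_v=\binom Nv\binom Nw\Big(\frac wN\Big)^{av}.$$

If $w\le N/2$, then $\binom Nv\le\binom Nw$, and so $P_v\le\big(e^2(w/N)^{a/3-2}\big)^w\le e^{-w}\le e^{-t}$.

Otherwise write $w=(1-\theta)N$ with $\varepsilon/2\le\theta<1/2$. Then $2t\le\theta N$, so $\theta N\le N-v\le2\theta N$. Also $v\ge N/6$ and $e/\theta\le\varepsilon^{-2}$. Hence
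$$P_v\le(e/\theta)^{3\theta N}e^{-a\theta N/6}\le\varepsilon^{-6\theta N}\varepsilon^{7\theta N}\le e^{-t}.$$
Summing over $v$ gives at most $Ne^{-t}\le2^{-t}$. ∎

**Parameters.** Throughout, $k$ is sufficiently large, and therefore so is $m$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $A$ and $\delta$. Put
$$D=\lceil A\rceil+1,\qquad\eta=\frac\delta{20D},\qquad\omega=k^\eta,\qquad d_0=2+\lceil2/\eta\rceil.$$
Then $\omega\le m^{\delta/20}$ and
$$(\omega/4)^{d_0-2}\ge30k.\tag{2}$$
Fix any $\varepsilon\in[\omega^{-1/2},1/10]$, and put
$$t=\lceil m/\omega\rceil,\qquad a=\lceil42\ln(1/\varepsilon)\rceil,\qquad b=\lfloor(1-\varepsilon)m\rfloor,\qquad\Lambda=\frac{\ln\omega}{\ln s+6\varepsilon}.$$
Since $m^{1-\delta/20}\le t\le2\varepsilon^2m$, Lemma 2 applies with $N=m$. Also $\Lambda\le\omega$.

Let $n_0=mk/(12(a+d_0))$. By Bertrand's postulate, there is a prime $q$ such that $n=q^D$ lies in $[2^{-D}n_0,n_0]$. Then
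$$\kappa:=\frac{mk}n=O(\ln(1/\varepsilon))=O(\ln k),\qquad q\le m,\qquad n\ge8m\omega.$$
Finally, put
$$L=\lceil2\omega\log_2n\rceil,\qquad r=\frac q{18\omega^2L},\qquad\ell=\lfloor r/D\rfloor,\qquad J=\ell^D.$$
We have $r^D\ge mk/\big(k^{3\delta/20}\,O(\log m)^{D+1}\big)$. So $r$ is large, $\ell\ge r/(2D)$, and $J\ge(mk)^{1-\delta/2}$. It follows that
$$L\le\frac q2,\qquad\varepsilon J\ge2\Lambda,\qquad\frac{\varepsilon J}{8\kappa}\ge(mk)^{1-\delta}.\tag{3}$$

We use the $n$ points of $\mathbb F_q^D$ as contents, together with one *dummy* content. For a set $B$ of $b$ points, the batch $\mathbf r(B)$ requests each point of $B$ once and the dummy $m-b$ times.

**Online placements.** In a given online placement, call a point *light* if it has at most $\Lambda$ copies, and *heavy* otherwise. Call a set of $b$ points *congested* if all their copies lie within some set of $u=b-\lceil\varepsilon m\rceil$ caches.

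**Lemma 3.** *Every set of at least $m\omega$ light points contains a congested set. If $B$ is congested at some time and $\mathbf r(B)$ is served later, then at least $\varepsilon b$ points of $B$ are fetched in between.*

**Proof:** Let $d=\lfloor\Lambda\rfloor$. Since $d+2\le\varepsilon m$, we have $u-d\ge(1-3\varepsilon)m$. A uniformly random set of $u$ caches contains all copies of a given light point with probability at least
$$\Big(\frac{u-d}M\Big)^d\ge\Big(\frac{e^{-6\varepsilon}}s\Big)^\Lambda=\frac1\omega.$$
So some set of $u$ caches contains all copies of at least $m\ge b$ of the points.

For the second claim, at least $b-u\ge\varepsilon b$ points of $B$ are served from outside the $u$ caches that held all their copies. ∎

**The code.** Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ in $D$ variables with degree less than $\ell$ in each variable. Let $z_1,\dots,z_J$ be the points of $\{0,\dots,\ell-1\}^D$. By interpolation, $f\mapsto(f(z_1),\dots,f(z_J))$ is a bijection from $\mathcal P$ to $\mathbb F_q^J$.

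**Lemma 4.** *For each point $z$, the remaining points can be partitioned into sets of size at least $4m\omega$, called $z$-blocks, with the following properties.*

*(i) If $f,f'\in\mathcal P$ and $f(z)\ne f'(z)$, then $f$ and $f'$ agree on at most $t/L$ points of each $z$-block.*

*(ii) The polynomials in $\mathcal P$ have at most $2^{t/2}$ distinct restrictions to each $z$-block.*

**Proof:** The lines through $z$, with $z$ removed, partition the remaining points into sets of size $q-1\le m$. Collect lines into a block until it has at least $4m\omega$ points, and repeat. Add any leftover lines to the last block. Each block has at most $9m\omega$ points, and hence at most $18m\omega/q\le t/(Lr)$ lines.

On a line, each $f\in\mathcal P$ is a univariate polynomial of degree at most $D(\ell-1)\le r-1$. If $f(z)\ne f'(z)$, then $f-f'$ is nonzero on every line through $z$, so it has at most $r$ roots on each. This proves (i).

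There are at most $q^r$ restrictions to a line, and so at most $q^{t/L}\le2^{t/2}$ restrictions to a block. ∎

**Offline placements.** For each pair $(x,y)\in\mathbb F_q^D\times\mathbb F_q$, independently, let $H(x,y)$ consist of $a$ independent uniform picks among the $m$ offline caches. We call $H$ the *table*, and write $H_f(x)=H(x,f(x))$.

A cache is *overloaded* for $f$ if it belongs to $H_f(x)$ for more than $k/2$ points $x$. A set $B$ of $b$ points is *bad* for $f$ if it has a subset $S$ with
$$|S|\ge2t\quad\text{and}\quad|H_f(S)|\le|S|+t.$$
Define
$$Y(z,B)=\{f(z):\ f\in\mathcal P,\ B\text{ is bad for }f\}.$$

**Lemma 5.** *Each of the following holds with probability at least $3/4$ over the table.*

*(i) For every $z$ and every set $B$ of $b$ points within one $z$-block, $|Y(z,B)|<L$.*

*(ii) For every $f\in\mathcal P$, fewer than $t$ caches are overloaded.*

**Proof:** (i) Fix $z$, $B$, and $f_1,\dots,f_L\in\mathcal P$ with distinct values at $z$. Let $B_i$ be the set of $x\in B$ at which $f_i(x)$ differs from all the other $f_j(x)$. By Lemma 4(i), $|B\setminus B_i|\le t$.

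Suppose that $S$ shows $B$ to be bad for $f_i$. Then $S'=S\cap B_i$ satisfies
$$|S'|\ge t\quad\text{and}\quad|H_{f_i}(S')|\le|S'|+2t.$$
By Lemma 2, $B_i$ has such a subset with probability at most $2^{-t}$. This event depends only on the entries $H(x,f_i(x))$ with $x\in B_i$, and these sets of entries are disjoint for different $i$. So $B$ is bad for all of $f_1,\dots,f_L$ with probability at most $2^{-tL}$.

The last event depends on the $f_i$ only through their restrictions to the block. By Lemma 4(ii),
$$\mathbb P\big(|Y(z,B)|\ge L\big)\le2^{tL/2}\,2^{-tL}\le n^{-m}.$$
There are at most $n^{b+1}\le n^{m-1}$ pairs $(z,B)$, so (i) fails with probability at most $1/n$.

(ii) Fix $f$ and a set of $t$ caches. The number of picks of $H_f$ that land in this set is binomial with mean $ant/m\le tk/12$. So all $t$ caches are overloaded with probability at most $2^{-tk/2}$.

There are at most $2^m$ such sets, and $q^J$ polynomials. We have $m\le t\omega\le tk/8$ and
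$$J\log_2q\le n\,\frac rq\,\log_2q\le\frac n{36\omega^3}\le\frac{tk}8.$$
So (ii) fails with probability at most $2^{-tk/4}$. ∎

**Lemma 6.** *Suppose that the table satisfies Lemma 5(ii). Then for each $f\in\mathcal P$ there is a placement $\mathsf C_f$ of the $(m,k)$-bank that serves $\mathbf r(B)$ whenever $B$ is not bad for $f$.*

**Proof:** Apply Lemma 1 with $N=m$, $v_0=2t$, $g=\lceil n/m\rceil$ and $d=d_0$. Its hypothesis follows from (2), since $2t\le4m/\omega$ and $g\le k$. We obtain sets $\Gamma(x)$ that put at most $gd_0\le k/6$ points in each cache.

In $\mathsf C_f$, store each point $x$ in the caches of $\Gamma(x)$ and in those caches of $H_f(x)$ that are not overloaded. Store the dummy everywhere. Each cache holds at most $k/6+k/2+1\le k$ contents.

Suppose that $B$ is not bad, and let $S\subseteq B$. If $|S|\le2t$, then $|\Gamma(S)|\ge|S|$. Otherwise $|H_f(S)|>|S|+t$, and fewer than $t$ of these caches are overloaded. By Hall's theorem, $B$ can be matched to distinct caches. The other $m-b$ caches serve the dummy. ∎

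**Lemma 7.** *For every $s\ge1$ and every $K$, we have $\rho_{\rm rand}\ge\Lambda/(4\kappa)$. If $\alpha\le\Lambda/(4\kappa)$, then $\rho_{\rm rand}\ge(mk)^{1-\delta}$ and $\rho_{\rm det}\ge\exp(m^{1-\delta})$.*

**Proof:** *Randomized algorithms.* Fix a table satisfying both parts of Lemma 5. By Remark 1, assume that the online algorithm is lazy.

The input consists of independent phases. Each phase identifies $n$ new contents with $\mathbb F_q^D$, draws $f\in\mathcal P$ uniformly, and has $J$ stages. Stage $j$ requests, in a fixed order, every batch $\mathbf r(B)$ such that
$$B\text{ lies within one }z_j\text{-block}\quad\text{and}\quad f(z_j)\notin Y(z_j,B).$$
By the definition of $Y$, no requested $B$ is bad for $f$. So OPT can load $\mathsf C_f$ and pay at most $mk$ for the phase.

The requests of stage $j$ depend on $f$ only through $f(z_j)$. Condition on the algorithm's random choices, on the earlier phases, and on $f(z_1),\dots,f(z_{j-1})$. This fixes the online placement at the start of stage $j$, while $f(z_j)$ remains uniform in $\mathbb F_q$. Let $Z_j$ be the number of heavy points in this placement.

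In each $z_j$-block, use Lemma 3 to remove disjoint congested sets until fewer than $m\omega$ light points remain. There are at most $n/(4m\omega)$ blocks, so the removed sets cover at least
$$n-1-\frac n4-Z_j\ge\frac n2-Z_j$$
points. By Lemma 5(i) and (3), each removed set is requested in stage $j$ with probability at least $1-L/q\ge1/2$. If it is requested, at least an $\varepsilon$ fraction of its points are fetched during the stage. The sets are disjoint, so the conditional expected cost of the stage is at least $\frac\varepsilon2(n/2-Z_j)$.

Let $\Phi$ be the expected online cost of the phase. A heavy point has more than $\Lambda$ copies, and all of them were fetched in this phase. Hence $\mathbb E[Z_j]\le\min\{\Phi,MK\}/\Lambda$. Summing over the stages gives
$$\Phi\ge\frac{\varepsilon J}2\Big(\frac n2-\frac{\min\{\Phi,MK\}}\Lambda\Big).\tag{4}$$

If $\Phi<n\Lambda/4$, then (4) and (3) give $\Phi\ge\varepsilon Jn/8\ge n\Lambda/4$, a contradiction. Thus $\Phi/(mk)\ge\Lambda/(4\kappa)$ for every $K$.

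If $\alpha\le\Lambda/(4\kappa)$, then $MK\le n\Lambda/4$, and (4) and (3) give
$$\frac\Phi{mk}\ge\frac{\varepsilon J}{8\kappa}\ge(mk)^{1-\delta}.$$
These bounds hold in every phase. Averaging the competitive inequality over the input, and letting the number of phases grow, proves both claims about $\rho_{\rm rand}$.

*Deterministic algorithms.* Use a single copy of $\mathbb F_q^D$. Since $MK\le n\Lambda/4$, there are always at least $3n/4\ge m\omega$ light points. In each of $T$ time-slots, request $\mathbf r(B)$ for a currently congested set $B$. The algorithm makes at least $T$ faults.

This sequence does not depend on the table. Draw the table afresh and take $f=0$. By Lemma 2, each requested set is bad with probability at most $2^{-t}$. By Markov's inequality and Lemma 5, some table satisfies Lemma 5(ii) and makes the requested set bad in at most $2^{1-t}T$ time-slots.

An offline algorithm can stay at $\mathsf C_0$, and pay at most $2m$ in each of those time-slots to serve the batch and return. So $\mathsf F_{\rm OPT}\le mk+4m2^{-t}T$. Letting $T\to\infty$ gives $\rho_{\rm det}\ge2^t/(4m)\ge\exp(m^{1-\delta})$. ∎

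**Proof of Theorem 4:** Take $\varepsilon=1/10$. Then $\kappa=O(1)$, and $\ln s+6\varepsilon\le(1+1/\ln s_0)\ln s$. So $\Lambda/(4\kappa)\ge c\lambda$ for a constant $c>0$, and Lemma 7 applies. ∎

**Proof of Theorem 5:** Take $s=1$ and $\varepsilon=\omega^{-1/2}$. Then $\Lambda=\sqrt\omega\,\ln\omega/6$ and $\kappa=O(\ln\omega)$. So $\Lambda/(4\kappa)=\Omega(\sqrt\omega)\ge k^{\eta/3}$, and Lemma 7 gives the theorem with $c=\eta/3$. ∎

### D. Proof of Theorem 6

(i) Run Spread LRU with $h=\lfloor MK/m\rfloor=(\alpha_0+o(1))k$ frames. Assign frame $p$ to the caches $pm,\dots,pm+m-1$ modulo $M$. Each cache receives at most $K$ frames. Each frame has $m$ caches, so any $m$ frames can be matched. The claim follows from (1).

(ii) Put
$$\zeta=\frac{1-\alpha_0/m}2,\qquad\gamma=\zeta2^{-M},\qquad Q=\lceil4m^2\ln(1/\gamma)\rceil.$$
Fix any positive integer $J$, and let $I_0$ be a set of $Q^J$ coordinates. Take $n$ contents, where $n$ is the largest multiple of $m^{|I_0|}$ not exceeding $mk$. Label them with the vectors of $\mathbb Z_m^{I_0}$, using each vector equally often. Then $n=(1-o(1))mk$.

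The input consists of independent phases of $J$ stages. In stage $j$, split $I_{j-1}$ in a fixed way into $Q$ equal parts, and let $I_j$ be a uniformly random part. Request every batch of $m$ contents whose labels, restricted to $I_j$, form an *orbit*
$$\{y,\ y+\mathbf 1,\ \dots,\ y+(m-1)\mathbf 1\},$$
where $\mathbf 1$ is the all-ones vector. The set $I_J$ is a single coordinate. OPT can store each content in the cache named by that coordinate, so it pays at most $n$ per phase.

Condition on the algorithm's random choices and on everything drawn before stage $j$. At the start of the stage, at most $MK/m$ contents have $m$ or more online copies. So for large $k$, at least $\zeta n$ contents have fewer. Hence there is a set $V$ of at least $\gamma n$ contents whose copies all lie within one set of $m-1$ caches.

The uniform distribution on $V$ has relative entropy at most $\ln(1/\gamma)$ with respect to the uniform distribution on all $n$ contents. By subadditivity of entropy, the relative entropies of its projections on the $Q$ parts sum to at most $\ln(1/\gamma)$. So with probability at least $1/2$, its projection on $I_j$ has relative entropy at most $2\ln(1/\gamma)/Q$. By Pinsker's inequality, this projection is then within total variation distance $1/(2m)$ of uniform.

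No batch contained in $V$ can be served unless one of its contents has been fetched during the stage. Therefore every orbit has an element $y$ such that all contents of $V$ projecting to $y$ are fetched during the stage. These elements make up at least a $1/m$ fraction of $\mathbb Z_m^{I_j}$. When the projection is close to uniform as above, at least $|V|/(2m)$ contents are therefore fetched.

The expected cost of each stage is thus at least $\gamma n/(4m)$. So $\rho_{\rm rand}\ge J\gamma/(4m)$ for all large $k$. Since $J$ was arbitrary, $\rho_{\rm rand}\to\infty$. ∎

### E. Proof of Theorem 7 and Corollary 1

**Proof of Theorem 7:** Use $N=\lceil s_0m\rceil$ caches and $h=gN$ frames, where $g=2k$. Take $\omega$ and $d_0$ as in Section VI-C, and put
$$\varepsilon=\min\{1/10,\,1-1/s_0\},\qquad t=\lceil N/\omega\rceil,\qquad a=\lceil42\ln(1/\varepsilon)\rceil.$$
Then $m\le(1-\varepsilon)N$, and Lemma 2 applies for large $k$. By (2), Lemma 1 gives sets $\Gamma(p)$ with $d=d_0$ and $v_0=2t$.

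In addition, each frame makes $a$ independent uniform picks among the $N$ caches. Discard all picks of any cache that is picked more than $6ag$ times. Since $N\le gt$, the probability that this affects at least $t$ caches is at most $2^N2^{-6agt}\le2^{-t}$.

Run Spread LRU, assigning each frame $p$ to $\Gamma(p)$ and to its remaining picks. Keep one further location in each cache. If Step 4 finds no matching, serve the batch from these locations, at a cost of at most $m$. Each cache needs at most $g(d_0+6a)+1=O(k)$ locations.

The $m$ frames used by a given batch do not depend on the picks. By Lemma 2 and the Hall argument of Lemma 6, they fail to be matched with probability at most $2^{1-t}$. Together with (1), this gives
$$\mathbb E[\mathsf F_{\rm ALG}]\le(a+d_0)(2\mathsf F_{\rm OPT}+mk)+2^{1-t}mT.$$
Finally, $2^{1-t}m\le\exp(-m^{1-\delta})$ because $t\ge m^{1-\delta/20}$. ∎

**Proof of Corollary 1:** Divide time into windows of $\lceil4k/\mu\rceil\le5k/\mu$ slots. Until $2mk$ distinct contents have appeared since the start of a window, each request is for a new one with probability at least $\mu$. So the expected number of requests needed to see $2mk$ distinct contents is at most $2mk/\mu$.

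By Markov's inequality, a window contains $2mk$ distinct contents with probability at least $1/2$. In that case OPT makes at least $mk$ faults in it. Hence
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathsf F_{\rm OPT}]}T\ge\frac{m\mu}{10}\ge\exp(-m^{1-\delta}),$$
and the claim follows from Theorem 7. ∎

## VII. Conclusions

A constant factor of over-provisioning makes online paging constant-competitive for one cache, but not for a large bank of caches. When $k$ is large and at most polynomial in $m$, and $1+\Omega(1)\le s\le k$, the memory factor that matters is $\Theta(\log k/\log s)$. Well below it, the worst case is nearly as bad as with no extra resources. Above it, LRU with a fixed layout is optimal up to a constant factor. For a fixed number of caches, the corresponding memory factor is exactly $m$.

We have not determined whether the first transition occurs at a single constant multiple of $\log k/\log s$. The range in which $m$ grows and $k$ is superpolynomial in $m$ also remains open.
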